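# A cancellation proof of near optimality for fixed relative precision estimation of a growth rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** Niemiro (2019) proved that a first passage estimator of the growth rate of a Lévy process with jumps in $[0,1]$ attains relative precision $\varepsilon$ with confidence $1-\alpha$, and that on Poisson processes no procedure with this guarantee is much faster. We give a simpler proof, with the same nonasymptotic constants. The new part is the proof of the lower bound, where two likelihood ratios are averaged with weights that make the observed count cancel. This argument needs no martingales, no Wald identity and no change of measure at a stopping time. It also reduces the correction term in the lower bound from order $\sqrt{\log\alpha^{-1}}$ to order $\log\log\alpha^{-1}$.

*Keywords:* Sequential estimation; Relative error; Poisson process; Lévy process; Lower bound

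## 1. Introduction

Suppose that claims of i.i.d. sizes $Y_i\in(0,1]$ arrive according to an independent Poisson process $N(\cdot)$. Their total,
$$X(t)=\sum_{i=1}^{N(t)}Y_i,$$
grows at the mean rate $\mu=\mathbb EX(t)/t$. We watch the process until a stopping time $T$ and then report an estimate $\hat\mu$. The procedure is an $\varepsilon$-$\alpha$-approximation if its relative error is below $\varepsilon$ with probability at least $1-\alpha$, whatever $\mu$ is. The question is how small $\mathbb ET$ can be.

Niemiro (2019) answered it, for these processes and more generally for Lévy processes with positive bounded jumps, following the i.i.d. results of Gajek et al. (2013). His main result consists of explicit upper and lower bounds for the worst case value of $\mu\mathbb ET$. Both are equivalent to $2\varepsilon^{-2}\log\alpha^{-1}$ as $\varepsilon,\alpha\to0$. We reprove them as Theorems 3.1, 3.2 and 4.1, keeping his numbering. For the upper bound, in Section 3, we only shorten his Chernoff argument.

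The harder half is the lower bound. Applying Wald's bound for testing the true value against one alternative, as in Dagum et al. (2000) and Huber (2013), loses a constant factor. Niemiro instead uses one alternative on each side of $\mu$ and bounds the *minimum* of the two likelihood ratios, as in Hoeffding (1960). This minimum depends on $|N(T)-\mu T|$. The proof therefore invokes a theorem on change of measure at stopping times, and then controls the fluctuation by the Cauchy–Schwarz inequality and the second Wald identity.

In Section 4 we avoid this fluctuation altogether. If $\hat\mu$ falls in a short interval, it is wrong for two alternatives *at once*, one on each side of $\mu$. We may then use any *average* of their likelihood ratios, and a suitable average has a deterministic lower bound. Summing over the intervals bounds the Laplace transform of $T$. The only probabilistic tools are the Poisson likelihood at a fixed time and Jensen's inequality.

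The ingredients have precedents. Weighted geometric means of two likelihoods go back to Chernoff (1952) and, for sequential tests, to Hoeffding (1953). Degenne and Koolen (2019) obtain asymptotic lower bounds for bandit problems by opposing each possible answer with a mixture of alternatives. Poiani et al. (2025) extend this to a continuum of answers by a covering argument. What we add is the observation that here the cancellation is exact, so that such a covering needs no concentration estimate and yields the full nonasymptotic theorem.

## 2. Setting of the problem

Let $X(t)$, $t\ge0$, be a right-continuous pure jump Lévy process with $X(0)=0$ and Lévy measure $\nu$ on $(0,1]$. Thus, for $c>0$,
$$\mathbb E\,c^{X(t)}=\exp\Big\{t\int_0^1(c^x-1)\,\nu(\mathrm dx)\Big\},\qquad \mu=\int_0^1x\,\nu(\mathrm dx)\in(0,\infty).$$
Let $\mathcal F_t$ be generated by the path up to time $t$, and possibly by an independent random seed. A sequential procedure $(T,\hat\mu)$ consists of an a.s. finite stopping time $T$ and an $\mathcal F_T$-measurable estimate $\hat\mu$. Given $\varepsilon,\alpha\in(0,1)$, we require that, for every value of $\mu$,
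$$\mathbb P(|\hat\mu-\mu|<\mu\varepsilon)\ge1-\alpha. \tag{2.1}$$
The bounds are expressed through the function
$$k(s)=\log(1+s)-\frac{s}{1+s},\qquad s>-1.$$
Since $k(\pm\varepsilon)=\int_0^\varepsilon s(1\pm s)^{-2}\,\mathrm ds$, we have $0<k(\varepsilon)<k(-\varepsilon)$, and $k(\pm\varepsilon)\sim\varepsilon^2/2$ as $\varepsilon\to0$.

## 3. An $\varepsilon$-$\alpha$-approximation

### 3.1. An auxiliary inequality

By convexity, $c^x-1\le(c-1)x$ for $c>0$ and $0\le x\le1$. Hence
$$\mathbb E\,c^{X(t)}\le e^{(c-1)\mu t}. \tag{3.1}$$

### 3.2. The first passage estimator

For $r>0$ let $T_r=\inf\{t:X(t)\ge r\}$ and $\hat\mu_r=r/T_r$. Right continuity and the law of large numbers give $0<T_r<\infty$ a.s.

**Theorem 3.1.** *We have*
$$\mathbb P(\hat\mu_r-\mu\ge\mu\varepsilon)\le e^{-rk(\varepsilon)},\qquad \mathbb P(\mu-\hat\mu_r\ge\mu\varepsilon)\le e^{-rk(-\varepsilon)}.$$
*The first inequality holds for $\varepsilon\ge1$ as well.*

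**Proof.** Take $c=1+\varepsilon$ for the first event and $c=1-\varepsilon$ for the second, and put $t=r/(c\mu)$. The first event is $\{T_r\le t\}$ and implies $X(t)\ge r$. The second is $\{T_r\ge t\}$ and implies $X(t)\le r$ a.s., since a jump at the fixed time $t$ has probability zero. In both cases $c^{X(t)-r}\ge1$. By Markov's inequality and (3.1), the probability of this is at most $c^{-r}e^{r(c-1)/c}=e^{-rk(c-1)}$. ∎

Let $r(\varepsilon,\alpha)$ be the smallest $r$ with $e^{-rk(\varepsilon)}+e^{-rk(-\varepsilon)}\le\alpha$.

**Theorem 3.2.** *For $r=r(\varepsilon,\alpha)$, the procedure $(T_r,\hat\mu_r)$ satisfies (2.1), and*
$$\mu\mathbb ET_r\le\frac{\log(2/\alpha)}{k(\varepsilon)}+1.$$

**Proof.** Theorem 3.1 gives (2.1), and $k(\varepsilon)<k(-\varepsilon)$ gives $r\le\log(2/\alpha)/k(\varepsilon)$. Stop the martingale $X(s)-\mu s$ at the bounded time $T_r\wedge t$. As the jumps are at most 1,
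$$\mu\mathbb E(T_r\wedge t)=\mathbb EX(T_r\wedge t)\le r+1.$$
Let $t\to\infty$. ∎

## 4. Worst case lower bound for the observation time

Now let $X=N$ be a Poisson process. We write $\mathbb P_\mu$ and $\mathbb E_\mu$ when its intensity is $\mu$.

**Theorem 4.1.** *Let $\alpha<1/2$ and $l=\log\frac1{2\alpha}$. If $(T,\hat\mu)$ satisfies (2.1) for Poisson processes, then for every $\mu>0$,*
$$\mu\mathbb E_\mu T\ge\frac{l}{k(-\varepsilon)}\left(1-\frac{\sqrt{2l+1}-1}{l}\right). \tag{4.1}$$

The condition $\alpha<1/2$, which says that $l>0$, is tacit in Niemiro (2019). The ratio of the bounds in Theorems 3.2 and 4.1 tends to 1 as $\varepsilon,\alpha\to0$, so $\hat\mu_r$ is asymptotically optimal in the worst case. Letting $\mu\to0$ in (4.1) also shows that $T$ cannot be deterministic.

**Proof.** Fix $\mu$ and put
$$\kappa=k(-\varepsilon),\qquad h=\log\frac{1+\varepsilon}{1-\varepsilon},\qquad \mu_x=\mu e^{hx}.$$
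For $|x|\le1$, the exponential series and $h\ge2\varepsilon$ give
$$e^{hx}-1-hx\le x^2(e^h-1-h)\le\frac{2\varepsilon^2}{1-\varepsilon}\,x^2\le4\kappa x^2, \tag{4.2}$$
where the last step uses $\kappa=\sum_{i\ge2}(1-1/i)\varepsilon^i\ge\frac12\sum_{i\ge2}\varepsilon^i$.

*Step 1: the count cancels.* Given $N(t)$, the law of the path on $[0,t]$ does not depend on the intensity. So the density of $\mathbb P_{\mu_x}$ with respect to $\mathbb P_\mu$ on $\mathcal F_t$ is a ratio of Poisson probabilities, and by (4.2) it satisfies
$$L_x=\exp\{hxN(t)-(e^{hx}-1)\mu t\}\ge\exp\{hx(N(t)-\mu t)-4\kappa x^2\mu t\}.$$
Let $a,b\in(0,1]$. The weights $p=b/(a+b)$ and $q=a/(a+b)$ satisfy $-pa+qb=0$ and $pa^2+qb^2=ab$. Therefore
$$pL_{-a}+qL_b\ge L_{-a}^{\,p}L_b^{\,q}\ge e^{-\gamma t},\qquad\text{where }\gamma=4ab\kappa\mu .$$
In other words, the mixture $\mathbb Q=p\,\mathbb P_{\mu_{-a}}+q\,\mathbb P_{\mu_b}$ satisfies $\mathbb Q\ge e^{-\gamma t}\,\mathbb P_\mu$ on $\mathcal F_t$.

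Given $A\in\mathcal F_T$ and $\delta>0$, apply this with $t=i\delta$ to the event $A\cap\{t-\delta\le T<t\}$, and sum over $i\ge1$. This gives $\mathbb Q(A)\ge\mathbb E_\mu[e^{-\gamma(T+\delta)}\mathbb I(A)]$. Letting $\delta\to0$,
$$\mathbb E_\mu\big[e^{-4ab\kappa\mu T}\,\mathbb I(A)\big]\le p\,\mathbb P_{\mu_{-a}}(A)+q\,\mathbb P_{\mu_b}(A). \tag{4.3}$$

*Step 2: summing over short intervals.* Fix an integer $m\ge1$. Since $(1-\varepsilon)\mu_{x+1}=(1+\varepsilon)\mu_x$, the sample space is covered by $A_0=\{|\hat\mu-\mu|\ge\mu\varepsilon\}$ and the events
$$A_j=\{(1-\varepsilon)\mu_{(j-1)/m}\le\hat\mu\le(1-\varepsilon)\mu_{j/m}\},\qquad j=1,\dots,m.$$
With $a=(m+1-j)/m$ and $b=j/m$, the same identity shows that
$$A_j=\{(1+\varepsilon)\mu_{-a}\le\hat\mu\le(1-\varepsilon)\mu_b\}.$$
On $A_j$ the estimate is thus wrong for both $\mu_{-a}$ and $\mu_b$. By (2.1), the right side of (4.3) is at most $\alpha$ for $A=A_j$. Also $\mathbb P_\mu(A_0)\le\alpha$.

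If $m=1$ then $4ab=4$. If $m=2n$ then $4ab=j(2n+1-j)/n^2\le1+1/n$. Adding the $m+1$ contributions, we obtain
$$\mathbb E_\mu e^{-4\kappa\mu T}\le2\alpha,\qquad \mathbb E_\mu e^{-(1+1/n)\kappa\mu T}\le(2n+1)\alpha\quad(n=1,2,\dots). \tag{4.4}$$

*Step 3: choosing $n$.* We may assume $\mathbb E_\mu T<\infty$. Put $y=\sqrt{2\kappa\mu\mathbb E_\mu T}$. Then (4.1) says that $y\ge\sqrt{2l+1}-1$, that is, $l\le y^2/2+y$. By Jensen's inequality, (4.4) yields $l\le2y^2$, which suffices when $y\le2/3$, and
$$l\le\Big(1+\frac1n\Big)\frac{y^2}2+\log\Big(n+\frac12\Big)=\frac{y^2}2+y+\frac{(y-n)^2-d_n}{2n}, \tag{4.5}$$
where $d_n=n\big(n-2\log(n+\tfrac12)\big)$. This suffices when $|y-n|\le\sqrt{d_n}$.

From $\log1.5<0.406$ and $\log2.5<0.917$ we get $d_1>0.43^2$ and $d_2>0.57^2$. Both factors of $d_n$ increase for $n\ge2$. So the intervals $|y-n|\le\sqrt{d_n}$ cover $[0.57,\infty)$, and the proof is complete. ∎

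**Remark 4.1.** The numerical values in Step 3 serve only to recover the published form (4.1). Taking $n=\lceil l\rceil$ in (4.5) gives directly
$$k(-\varepsilon)\,\mu\mathbb E_\mu T\ge\frac n{n+1}\Big(l-\log\big(n+\tfrac12\big)\Big)\ge l-\log\big(l+\tfrac32\big)-1 .$$
Here the correction to $l$ is logarithmic, while in (4.1) it is about $\sqrt{2l}$. Moreover, (4.4) and Markov's inequality bound the probability of stopping early:
$$\mathbb P_\mu(T\le t)\le(2n+1)\,\alpha\,\exp\{(1+1/n)\,k(-\varepsilon)\mu t\}.$$

**Remark 4.2.** The original proof uses (2.1) only at the two intensities $\mu/(1\pm\varepsilon)$, so it also applies to tests between them. Ours uses (2.1) at the intensities $\mu_{j/m}$, $|j|\le m$, and is specific to estimation. An $\varepsilon$-$\alpha$-approximation is accurate at all of these by definition, and using this fact is what makes the second Wald identity unnecessary.
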